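# Wiring limits neural complexity: a task-independent theory of measurement for randomly wired circuits with gain below one

Claude

*Autonomous unpublished manuscript*

## Abstract

Recordings from a few hundred neurons often seem to capture circuits that contain millions. The leading explanation is that laboratory tasks are simple. What happens when they are not? We study discrete-time rate networks of $N$ neurons on a random graph with $C$ connections into and out of each neuron, in the limit $N\to\infty$. Synapses have size $O(1/\sqrt C)$ and may be chosen arbitrarily after the graph is drawn. Arbitrary signals enter through up to $C$ input channels. We prove that if the gain is below one, then after a bounded transient every trial-averaged pattern the circuit can produce is specified, to any fixed root-mean-square precision, by $O(C)$ bits. Hence, in any task, $O(C)$ randomly chosen neurons recover all pairwise distances among all but a small fraction of conditions, up to a small additive error. We make no assumption on the smoothness, volume or orientation of the neural manifold. The order $C$ is optimal in the worst case. So is the threshold: at every gain above one, some circuits require a positive fraction of all neurons after any fixed transient.

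## 1 Introduction

When does a tiny sample of neurons tell us what a whole circuit is doing? [Gao et al., 2017] gave an answer in terms of the task. They introduced neural task complexity (NTC), which counts the correlation volumes that fit inside the manifold of task parameters, and used it to bound neural dimensionality. They also argued that if the neural manifold is randomly oriented, recording neurons acts like a random projection. The number of neurons required then grows with $\log \mathrm{NTC}$.

This answer leaves two difficulties. Random orientation is a hypothesis about neurons that nobody has recorded. More seriously, the guarantee weakens without limit as tasks acquire more parameters, and natural behavior has very many. The sharpest results on projections of manifolds share this feature, since they take the complexity of the manifold as given [Baraniuk and Wakin, 2009, Eftekhari and Wakin, 2015, Lahiri et al., 2016].

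In their discussion, Gao et al. raise another possibility. A neuron also samples only a small part of its circuit, so perhaps limited connectivity explains the success of small recordings. They offer this as an evolutionary speculation. Here we prove a version of it that needs no selection pressure: *in a large, randomly wired rate network with gain below one, the number of neurons an experimenter needs is at most proportional to the number of inputs to one neuron, whatever the task and whatever the circuit has learned.*

The main difficulty is that the weights and the initial state may depend on the graph. Mean-field theories of random networks assume independence, which learning destroys. We replace independence with an entropy inequality that holds for all labelings of a random graph at once. Our central step shows that, below gain one, the neurons fall into a bounded number of functional cell types, and that every trajectory of the nonlinear dynamics becomes nearly constant on each type.

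We first define the repertoire of a circuit and bound its complexity. We then derive the consequences for recordings and show that the bounds are sharp. All proofs are in the Supplementary Materials.

## 2 The repertoire of a randomly wired circuit

Neuron $i\in\{1,\dots,N\}$ receives input from its *parents* $\pi_1(i),\dots,\pi_C(i)$, where $\pi_1,\dots,\pi_C$ are independent uniformly random permutations. Our results also hold for a wider class of wirings (see Methods). Firing rates $x_t\in[-1,1]^N$ evolve by

$$x_{t+1}(i)=\phi\Big(\sum_{a=1}^C w_{ia}\,x_t(\pi_a i)+\sum_{a=1}^C v_{ia}\,u_t(a)+b_t(i)\Big).\tag{1}$$

The task supplies an arbitrary sequence of inputs $u_t\in[-1,1]^C$. The vectors $b_t\in[-B,B]^N$ represent thresholds and noise. They are independent and identically distributed over time, with any law, possibly deterministic. Here $B\ge3$ is a fixed constant.

We call a circuit *admissible with gain $g$* if $\phi:\mathbb R\to[-1,1]$ satisfies $|\phi'|\le1$ and $|\phi''|\le B$, and

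$$|w_{ia}|,\ |v_{ia}|\le \frac{B}{\sqrt C},\qquad \sum_{(i,a):\,\pi_a i=j}w_{ia}^2\le g^2\quad\text{for every }j.\tag{2}$$

This is the strong-coupling scale of [van Vreeswijk and Sompolinsky, 1996]. For independent random weights and $\phi=\tanh$, the value $g=1$ is the classical edge of chaos [Sompolinsky et al., 1988]. For tuned weights, however, $g<1$ does not imply contraction. A coherent perturbation can be amplified by a factor $g\sqrt C$ in one step.

The *repertoire* after a transient of length $T$ is

$$\mathcal R_T=\operatorname{conv}\big\{\mathbb E\,x_T:\ x_0\in[-1,1]^N,\ u_0,\dots,u_{T-1}\in[-1,1]^C\big\},$$

where the expectation is over the noise. By the Markov property, $\mathcal R_T$ contains the trial-averaged activity at every time $t\ge T$ in every experiment whose initial states and inputs are independent of the noise. Without noise it also contains every single-trial state at those times. It therefore contains the neural manifolds of all tasks together.

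We measure distances in root-mean-square units, $\|x\|^2=\frac1N\sum_i x(i)^2$. The phrase "with high probability" refers to the wiring, as $N\to\infty$ with all other parameters fixed.

## 3 A ceiling on neural complexity

The cube $[-1,1]^N$ holds exponentially many distinguishable patterns, and a circuit has $NC$ adjustable synapses with which to sustain them. How many can it actually sustain?

**Theorem 1.** *Let $g<1$, $B\ge3$ and $\epsilon>0$. There are constants $A$ and $T_0$, depending only on $g,B,\epsilon$, such that for every $C$ the following holds with high probability. For all admissible circuits with gain $g$ on this wiring simultaneously, $\mathcal R_{T_0}$ is covered by $e^{AC}$ balls of radius $\epsilon$.*

The covering number counts distinguishable patterns, much as the NTC does for a single task. Theorem 1 says that it cannot be raised past $e^{AC}$ by a richer task, a longer recording, more learning or more neurons.

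Dimensionality saturates too. Suppose a dataset in $\mathcal R_{T_0}$ has variance at least $2\epsilon^2$ per neuron. Its leading $e^{AC}$ principal components then carry at least half of the variance, so its participation ratio is at most $4e^{AC}$. Tasks with much larger NTC must therefore lie in the regime that Gao et al. label (iii), where the circuit itself limits dimensionality.

Independence of $N$ does not require neurons to sum their inputs linearly. Consider two further models, with repertoires defined in the same way.

* **Dendritic neurons.** Here $x_{t+1}(i)=f_i(x_t(\pi_1i),\dots,x_t(\pi_Ci),u_t)$. Each $f_i:\mathbb R^{2C}\to[-2,2]$ maps $[-1,1]^{2C}$ into $[-1,1]$ and has first and second partial derivatives bounded by $B$. The gain is defined by the sum in (2), with $w_{ia}=\sup|\partial_af_i|$.
* **Stochastic binary neurons.** Here $x_t\in\{\pm1\}^N$. Given the past, the $x_{t+1}(i)$ are independent, with means given by the right side of (1) for an admissible circuit with deterministic thresholds.

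**Theorem 2.** *Let $g<1$, $B\ge3$, $\epsilon>0$ and $C\ge1$. There are $D$ and $T_0$, depending only on these four numbers, such that with high probability every dendritic or stochastic binary circuit with gain $g$ has the following property. Its neurons can be partitioned into at most $D$ types so that every pattern in $\mathcal R_{T_0}$ is within $\epsilon$ of a pattern that is constant on each type.*

## 4 Recovering dynamical portraits in arbitrary tasks

Suppose we record a sample $S$ of $M$ neurons, drawn independently and uniformly. Let $\|x\|_S$ be the root mean square of $x$ over the sample. We describe an experiment by a probability distribution $\nu$ on the repertoire, which says how often each pattern occurs across times and conditions. The experiment is fixed before the sample is drawn.

**Theorem 3.** *Let $g<1$, $B\ge3$ and $\epsilon>0$. There are $A$ and $T_0$, depending only on these numbers, such that for every $C$ the following holds with high probability for all admissible circuits with gain $g$. Suppose that $0<\delta<1$ and*

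$$M\ \ge\ A\,\big(C+\log(1/\delta)\big).\tag{3}$$

*Then for every distribution $\nu$ on $\mathcal R_{T_0}$, with probability at least $1-\delta$ over the sample, there is a set $G$ with $\nu(G)\ge1-\delta$ such that:*

*(a) $\big|\,\|x-x'\|_S-\|x-x'\|\,\big|\le\epsilon$ for all $x,x'\in G$;*

*(b) a decoder that knows the circuit, but not the task, reconstructs every $x\in G$ to within $\epsilon$ from its $M$ recorded rates.*

*Suppose also that the noise is independent across neurons. Then for any initial state and inputs, the same decoder recovers $\mathbb E\,x_{T_0}$ to within $\epsilon$ from a single trial, with probability at least $1-\delta-o(1)$.*

Any one distance is easy to estimate from a small sample. The content of (a) is that all distances within $G$ are correct together, at a cost that does not grow with the task. Part (a) concerns the raw recording and needs no knowledge of the circuit. Parts (a) and (b) also hold for the models of Theorem 2, with $A$ allowed to depend on $C$.

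## 5 A measurement frontier at gain one

Could the gain condition be relaxed, or $C$ be replaced by something smaller? In the worst case, neither is possible.

**Theorem 4.** *(a) For every $g>1$ there is $\epsilon_0>0$ with the following property. Let $C\ge2$ and $T\ge1$. With high probability, every circuit with $\phi=\tanh$, weights $\pm\min(g,1.1)/\sqrt C$ and $v=b=0$ has $e^{cN}$ patterns in $\mathcal R_T$ at pairwise distance at least $\epsilon_0$. Here $c=c(g,C,T)>0$.*

*(b) There is an absolute constant $c>0$ with the following property. For $0<g<1$ and all sufficiently large $C$, with high probability some admissible circuit with gain $g$ and $v=b=0$ has $2^{\lfloor cg^2C\rfloor}$ fixed points at pairwise distance at least $cg$.*

To translate this into neurons, let $\nu$ be uniform on $P$ patterns that are $\epsilon_0$ apart. If Theorem 3(a) holds with $\epsilon=\epsilon_0/2$ and $\delta=1/2$, then $[-1,1]^M$ contains $P/2$ points that are $\epsilon_0/2$ apart. This forces $P/2\le(1+4/\epsilon_0)^M$. So at sufficiently fine fixed precision, after a long fixed transient, the worst-case number of neurons is

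$$M\asymp C\quad\text{for }0<g<1\text{ and large }C,\qquad M\asymp N\quad\text{for }g>1\text{ and }C\ge2.$$

## 6 Discussion

### 6.1 Why the theorem is true

If the perturbations reaching a neuron from its parents are independent, their variances add, and the total variance shrinks by $g^2$ per step. A difference between two trajectories can therefore persist only through correlations among parents.

A random graph can pay for only a limited amount of such correlation. For any labeling of the neurons, the dependence among a neuron's parents is at most the information needed to predict its own label from theirs, plus $O(C)$.

We choose cell types that use up this allowance. Any further correlation must then be paid for by the cost of describing the trajectory that carries it. Below gain one that cost is bounded, because small independent errors decay. A bounded total cost leaves some stretch of time that adds almost no correlation, and on that stretch the past can be guessed from the future. Running the dynamics forward from the guess closes a loop: the trajectory now describes itself at almost no cost. It therefore carries almost no new correlation, and it collapses onto the cell types.

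### 6.2 Relation to earlier theories

Dynamical mean-field theory locates the transition to chaos in dense and sparse networks [Sompolinsky et al., 1988, Kadmon and Sompolinsky, 2015, Metz, 2024]. Related work describes the high-dimensional dynamics above it [Engelken et al., 2023, Clark, 2026]. These results concern weights drawn from specified ensembles. Low-rank theories allow structure but assume that it has low rank [Mastrogiuseppe and Ostojic, 2018]. [Sussillo and Abbott, 2012] show that low-dimensional activity permits sparse wiring; our implication runs the other way. Capacity bounds in the style of [Gardner, 1988] concern patterns drawn independently of the graph.

Arbitrary weights can be treated when the total absolute weight per neuron is bounded. Examples are the mean-field limits of [Jabin et al., 2025] and the sampling theorem for bounded networks of [Szegedy, 2026]. In our setting the total weight can grow like $\sqrt C$.

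Discarding a few large singular directions of the weight matrix would not give Theorem 1 either. For weights $\pm g/\sqrt C$ and large $C$, the bulk of the singular values already extends to about $2g$. That route yields a contraction only for $g<1/2$. We know of no earlier bound on the nonlinear repertoire that is uniform over weights and initial states up to the critical gain.

Several of our tools are borrowed. The entropy inequality is a directed form of those in [Bowen, 2010, Backhausz and Szegedy, 2018]; a linear analogue is developed in [Austin, 2025]. The choice of cell types uses an increment argument of the kind behind regularity lemmas [Tao, 2006]. Conditioning on Gaussian observations to reduce covariance comes from [Eldan, 2020, El Alaoui and Montanari, 2022].

### 6.3 What the theory does not cover

Our constants are very large, and the size $N$ at which the proof applies is astronomical. Equation (3) is thus a scaling law and cannot yet serve as a design formula. Errors are additive, so they say little about very short distances or extremely sparse activity. The wiring is regular and locally tree-like, time is discrete, and external drive enters through at most $C$ channels. Theorem 4(a) concerns every fixed transient, not the infinite-time attractor. The case $g=1$ remains open.

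## 7 Materials and Methods

### 7.1 Wiring ensembles

A *slot* is a pair $(i,a)$. We use only one property of the random permutations. For any $n$ distinct slots and any prescribed parents for them,

$$\Pr(\text{all $n$ slots have the prescribed parents})\le(B/N)^n.\tag{4}$$

Independent uniform permutations satisfy (4), because $N(N-1)\cdots(N-n+1)\ge(N/e)^n$. All four theorems hold for any random permutations satisfying (4).

### 7.2 Information measures

We write $\langle\cdot\rangle_i$ for an average over neurons, $\|x\|_1=\langle|x(i)|\rangle_i$, and $|\cdot|$ for unnormalized Euclidean length. Logarithms are natural.

A *labeling* $\sigma$ is a function on neurons. We treat it as a random variable by evaluating it at a uniformly random neuron. It *refines* another labeling if the other is a function of it. Put $\sigma_a=\sigma\circ\pi_a$ and $\sigma_*=(\sigma_1,\dots,\sigma_C)$. Each $\sigma_a$ has the same law as $\sigma$. Let $\sigma^{(d)}$ list the labels of a neuron and of its ancestors along all paths of length at most $d$.

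Fix a labeling $m$, which will record each neuron's rounded parameters. For $\sigma$ refining $m$, define

$$J(\sigma)=H(m)+C\,H(\sigma)-H(m,\sigma_*),\qquad R(\sigma)=H(\sigma\mid m,\sigma_*).$$

The quantity $J$ is the relative entropy between the law of $(m,\sigma_1,\dots,\sigma_C)$ and the product of its marginals. It is nonnegative and cannot decrease under refinement.

If $z$ is any labeling and $\tau=(\sigma,z)^{(d)}$, then $\tau$ is determined by $\sigma$, $z$ and $\tau_*$. Hence

$$R(\tau)\le R(\sigma)+H(z\mid\sigma,\tau_*).\tag{5}$$

# Supplementary Materials

## I Introduction

Sec. II collects three properties of the wiring. They do not mention weights, which is why our results hold for all weights at once. Sec. III constructs the functional cell types. Sec. IV proves Theorem 1, Sec. V proves Theorems 2 and 3, and Sec. VI proves Theorem 4.

## II Three properties of random wiring

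**Lemma 1.** *Fix $C,n,d$ and $\zeta>0$. With high probability:*

*(W1) Every labeling with at most $n$ values satisfies $H(\sigma,\sigma_*)\ge C\,H(\sigma)-C\log B-1$.*

*(W2) All but $\zeta N$ neurons are tree-like to depth $d$, meaning that distinct ancestral paths of length at most $d$ end at distinct neurons.*

*(W3) For every $k\ge1$, all sign vectors $s_i,s'_j\in\{\pm1\}^k$ and every $\theta$, put $E=\{(i,j):|s_i\cdot s'_j|\ge\theta\}$ and $p=|E|/N^2$. Then at most $e^2BCNp+3kN$ slots have $(i,\pi_ai)\in E$.*

*Proof.* (W1) There are polynomially many possible laws of $(\sigma,\sigma_*)$. Each is the empirical law of at most $e^{NH(\sigma,\sigma_*)}$ arrays. An array is realized only if every slot has its parent in a prescribed class of $\sigma$. By (4) and equality of the marginals, this has probability at most $B^{CN}e^{-CNH(\sigma)}$. Each law violating (W1) therefore occurs with probability at most $e^{-N}$.

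(W2) A neuron that is not tree-like lies in a connected subgraph of bounded size with at least as many edges as vertices. By (4) the expected number of such subgraphs is bounded. Apply Markov's inequality.

(W3) Fix $E$, and let $\ell=\lceil e^2BCNp+3kN\rceil$. The probability that at least $\ell$ slots fall in $E$ is at most

$$\binom{CN^2p}{\ell}(B/N)^\ell\le(eBCNp/\ell)^\ell\le e^{-3kN}.$$

For each $k$ there are at most $(k+1)4^{kN}$ nonempty sets $E$. The resulting sum over $k\ge1$ tends to zero. ∎

For $\sigma$ refining $m$, (W1) reads

$$J(\sigma)-R(\sigma)\le J_0:=H(m)+C\log B+1.\tag{6}$$

## III Gain below one forces functional cell types

### III.I Finite skeletons

Consider deterministic dynamics $x_{t+1}=F_t(x_t,u_t)$ on $[-1,1]^N$, for $0\le t<T'$. Fix $g_1\in[\frac12,1)$ and $\Lambda>0$. A *skeleton of accuracy $\zeta$* consists of a labeling $m$ and maps

$$\tilde F_t(y,u)(i)=\tilde f_t\big(m(i);\,y(\pi_1i),\dots,y(\pi_Ci);\,u\big)\in[-2,2],\qquad y\in\mathbb R^N,$$

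with two properties.

**(S1)** $\|\tilde F_t(x,u)-F_t(x,u)\|_1\le2\zeta$ for all $x\in[-1,1]^N$ and $u\in[-1,1]^C$.

**(S2)** There are numbers $\tilde w_{ia}$, determined by $m(i)$, with $\sum_{\pi_ai=j}\tilde w_{ia}^2\le g_1^2$ for all $j$. For $f=\tilde f_t(m(i);\,\cdot\,;u)$ and independent bounded random variables $Y_1,\dots,Y_C$,

$$\operatorname{Var}f(Y)\le V,\qquad|\mathbb Ef(Y)-f(\mathbb EY)|\le\Lambda V,\qquad\text{where }V=\sum_a\tilde w_{ia}^2\operatorname{Var}Y_a.$$

**Proposition 1.** *For $0<\eta<1$ there are $T$ and $\zeta\le\eta^2$, depending only on $\eta,g_1,\Lambda$, such that for fixed $C$ and $n_0$ the following holds with high probability. Suppose the dynamics has a skeleton of accuracy $\zeta$ in which $m$ has at most $n_0$ values. Then $m$ has a refinement $\hat\sigma$, whose number of values is bounded independently of $N$ and of the dynamics, such that*

$$J(\hat\sigma)\le2J_0+1.$$

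*Moreover, for every trajectory and every $T\le t<T'$, there is $\bar x_t\in[-2,2]^N$, constant on the classes of $\hat\sigma$, with*

$$\|\bar x_t-x_t\|\le\eta,\qquad\|\tilde F_t(\bar x_t,u_t)-x_{t+1}\|\le\eta.$$

In this section $K$ denotes constants depending only on $g_1$ and $\Lambda$. We choose a large integer $n$, then an integer $L$ large in terms of $n,g_1,\Lambda$, and set

$$T=2(n+1)L,\qquad\Delta=T^{-4},\qquad\zeta=T^{-26}.$$

We use (W2) to depth $T+1$. By shifting time it suffices to treat $t=T$. The next three lemmas concern one trajectory $x_0,\dots,x_{T+1}$. Its inputs are fixed numbers common to all neurons, so we drop them from the notation.

### III.II A bounded number of bits describes the whole future

**Lemma 2.** *Let $0\le s\le T-L$, and let $p\in[-1,1]^N$ be a guess for $x_s$. There are labelings $c=(c_s,\dots,c_T)$, each with at most $K$ values, such that*

$$H(c)\le K\big(\|p-x_s\|^{1/2}+1/T\big),$$

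*and the sequence $y_s=p+c_s$, $y_{t+1}=\tilde F_t(y_t)+c_{t+1}$ satisfies $\|y_t-x_t\|\le\Delta^3$ for $s+L\le t\le T$.*

*Proof.* Choose $\lambda$, the reciprocal of an integer, with $q=g_1^2(1+\lambda\Lambda)<1$. We build random corrections that make $y_t$ exactly unbiased. Define deterministic vectors

$$\beta_s=x_s-p,\qquad\beta_{t+1}=x_{t+1}-\mathbb E\tilde F_t(y_t).$$

Let $c_t(i)$ be an unbiased random rounding of $\beta_t(i)\in[-3,3]$ to an adjacent point of $\lambda\mathbb Z$, independently over $(t,i)$. Then

$$\mathbb Ey_t=x_t,\qquad\operatorname{Var}c_t(i)\le\lambda|\beta_t(i)|,\qquad\Pr(c_t(i)\ne0)\le|\beta_t(i)|/\lambda.$$

Put $V_t=\mathbb E\|y_t-x_t\|^2$. At a tree-like neuron, the parents' values of $y_t$ depend on disjoint sets of corrections and so are independent. Averaging (S2) over these neurons and using (S1) gives

$$\|\beta_{t+1}\|_1\le\Lambda g_1^2V_t+5\zeta,\qquad V_{t+1}\le g_1^2V_t+4\zeta+\lambda\|\beta_{t+1}\|_1\le qV_t+9\zeta.$$

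Since $V_s\le\|\beta_s\|_1\le\|p-x_s\|$, both $V_t$ and $\|\beta_t\|_1$ are at most $K(q^{t-s}\|p-x_s\|+\zeta)$.

A labeling with at most $6/\lambda+1$ values that is nonzero on a fraction $f$ of neurons has entropy at most $K\sqrt f$. By Jensen's inequality,

$$\mathbb E\sum_tH(c_t)\le K\big(\|p-x_s\|^{1/2}+T\sqrt\zeta\big),\qquad\mathbb E\sum_{t\ge s+L}\|y_t-x_t\|^2\le K(q^L+T\zeta).$$

For some outcome, both sums are at most three times these bounds. For large $L$ we have $3K(q^L+T\zeta)\le T^{-24}=\Delta^6$. ∎

### III.III Reproducible labels for a trajectory

**Lemma 3.** *For each $t\le T$ there is $z_t\in[-2,2]^N$, with at most $K/\Delta$ values, such that*

$$\|z_t-x_t\|+\|\tilde F_t(z_t)-x_{t+1}\|\le K\sqrt\Delta,$$

*and $H(z_t\mid y)\le K\sqrt\Delta$ for every $y$ with $\|y-x_t\|\le\Delta^3$.*

*Proof.* Let $Q$ round down to a grid of spacing $\Delta$. By averaging over shifts of the grid, we can arrange that at most a fraction $2\Delta$ of the values $x_t(i)$ lie within $\Delta^2$ of a grid point.

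Put $z_t=Qx_t+c'$, where the $c'(i)\in\{0,1\}$ are independent with means $x_t(i)-Qx_t(i)\le\Delta$. Then $z_t$ is unbiased, with variance at most $\Delta$ in each coordinate. By (S1), (S2) and (W2), the quantities $\|z_t-x_t\|^2$, $\|\tilde F_t(z_t)-x_{t+1}\|^2$ and $\|c'\|_1$ have expectation at most $K\Delta$. Fix an outcome for which their sum is at most its expectation.

If $\|y-x_t\|\le\Delta^3$, then $|y(i)-x_t(i)|>\Delta^2$ for at most a fraction $\Delta^2$ of neurons. So $z_t=Qy$ outside a fraction $K\Delta$, and Fano's inequality bounds $H(z_t\mid y)$ as claimed. ∎

### III.IV Without new correlations, trajectories collapse

**Lemma 4.** *Let $\tau$ refine $m$, let $0\le s\le T-L$, and put*

$$\gamma=J\big((\tau,z_s,\dots,z_{s+L})^{(L)}\big)-J(\tau).$$

*Then $\bar x=\mathbb E[z_{s+L}\mid\tau^{(L)}]$ satisfies*

$$\|\bar x-x_{s+L}\|+\|\tilde F_{s+L}(\bar x)-x_{s+L+1}\|\le K(\gamma^{1/4}+1/T).$$

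*Proof.* Expectations here are over a uniformly random neuron. For $s\le t\le s+L$, put $\alpha=\tau^{(t-s)}$, $\bar z_t=\mathbb E[z_t\mid\alpha]$ and $e_t=\|z_t-\bar z_t\|$.

Let $P$ be the law of $(m,\alpha_*,(z_t)_*)$. Form $P'$ by keeping $(m,\alpha_*)$ and redrawing the $C$ parent values independently, the $a$th from the law of $z_t$ given $\alpha=\alpha_a$. By the chain rule and the monotonicity of $J$,

$$\mathrm{KL}(P\,\|\,P')=J(\alpha,z_t)-J(\alpha)\le\gamma.$$

Let $p_t$ be the mean of $\tilde f_t$ under $P'$ given $(m,\alpha_*)$. It is a function of $\alpha^{(1)}$. Let $v(j)$ be the variance of $z_t$ on the $\alpha$-class of $j$. By (S2),

$$\mathbb E_{P'}(\tilde f_t-p_t)^2\le\Big\langle\sum_a\tilde w_{ia}^2\,v(\pi_ai)\Big\rangle_i\le g_1^2e_t^2,\qquad\|p_t-\tilde F_t(\bar z_t)\|_1\le\Lambda e_t^2.$$

All these functions are bounded, so Pinsker's inequality gives

$$\|\tilde F_t(z_t)-p_t\|\le g_1e_t+K\gamma^{1/4},\qquad\|p_t-\tilde F_t(\bar z_t)\|\le Ke_t.\tag{7}$$

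For $t<s+L$, the vector $\bar z_{t+1}$ is the best approximation of $z_{t+1}$ by a function of $\alpha^{(1)}$. Hence, by Lemma 3,

$$e_{t+1}\le\|z_{t+1}-p_t\|\le g_1e_t+K(\gamma^{1/4}+\sqrt\Delta).$$

We have $e_s\le2$, and $g_1^L\le1/T$ for large $L$. So $e_{s+L}\le K(\gamma^{1/4}+1/T)$. Lemma 3 and (7) at $t=s+L$ complete the proof. ∎

### III.V Proof of Proposition 1

*Choosing the types.* Call a labeling *small* if it has at most $(K/\Delta)^{2(T+1)}$ values. Here $K$ is large enough that any tuple made of one sequence $c$ from Lemma 2 and the labels $z_0,\dots,z_T$ is small. We claim that some refinement $\sigma$ of $m$ satisfies

$$J(\tau)\le J(\sigma)+2H(z\mid\sigma,\tau_*)+\frac1n\qquad\text{for every small }z,\text{ where }\tau=(\sigma,z)^{(2T)}.\tag{8}$$

Start from $\sigma=m$, for which $J-2R\ge0$. Whenever (8) fails, replace $\sigma$ by the offending $\tau$. By (5), this raises $J-2R$ by more than $1/n$.

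The labelings produced in the first $\lfloor nJ_0\rfloor+1$ steps have a number of values bounded in terms of $n,T,C,B,n_0$ and $K$. So (W1) applies to them, and (6) gives $J-2R\le J_0$. The process therefore stops. At the end, $2R(\sigma)\le J(\sigma)\le R(\sigma)+J_0$, and hence $J(\sigma)\le2J_0$.

Put $\hat\sigma=\sigma^{(L)}$. Taking $z$ constant in (8) gives $J(\hat\sigma)\le2J_0+1$. This construction does not involve any trajectory.

Now fix a trajectory. For $1\le k\le n$ define

$$t_k=T-2kL,\qquad Z_k=(z_{t_k},\dots,z_T),\qquad\tau_k=(\sigma,Z_k)^{(kL)}.$$

Each $\tau_{k+1}$ refines $\tau_k$, and $t_n=2L$.

*Step 1: the total new correlation is bounded.* Apply Lemma 2 with $s=0$ and $p=0$, so that $H(c)\le K$. Let $\tau=(\sigma,c,Z_n)^{(2T)}$. For $t\ge1$, the value $y_t(i)$ is computed from the labels $(m,c)$ at $i$ and at its ancestors within $T$ generations. It is thus a function of $(\sigma,c,\tau_*)$. By Lemma 3,

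$$H(c,Z_n\mid\sigma,\tau_*)\le H(c)+\sum_{t=t_n}^TH(z_t\mid y_t)\le K.$$

So (8) gives $J(\tau_n)\le J(\sigma)+K$.

*Step 2: guess the past from the future.* Some $1\le k<n$ has $J(\tau_{k+1})-J(\tau_k)\le K/n$. The labeling $\tau_{k+1}$ refines $(\tau_k,z_{t_{k+1}},\dots,z_{t_{k+1}+L})^{(L)}$. Apply Lemma 4 to $\tau_k$ with $s=t_{k+1}$, and clip the result to $[-1,1]$. We obtain a function $p$ of $(\sigma,Z_k)^{((k+1)L)}$ with

$$\|p-x_{t_k-L}\|\le Kn^{-1/4}.$$

*Step 3: close the loop.* Apply Lemma 2 with this guess and $s=t_k-L$. The new corrections have $H(c)\le Kn^{-1/8}$, and $\|y_t-x_t\|\le\Delta^3$ for $t\ge t_k$. Let $\tau=(\sigma,c,Z_k)^{(2T)}$.

For $t>s$, the formula for $y_t(i)$ evaluates $p$ only at the ends of ancestral paths of length $t-s\ge1$. Each such value of $p$ uses labels at most $(k+1)L\le T$ generations further back. So $y_t$ is again a function of $(\sigma,c,\tau_*)$, and does not require the neuron's own label $Z_k$. Therefore

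$$H(c,Z_k\mid\sigma,\tau_*)\le H(c)+\sum_{t=t_k}^TH(z_t\mid y_t)\le Kn^{-1/8}+K/T.$$

By (8), $J(\tau)\le J(\sigma)+Kn^{-1/8}$.

*Step 4: collapse.* This $\tau$ refines $(\sigma,z_{T-L},\dots,z_T)^{(L)}$. Apply Lemma 4 to $\sigma$ with $s=T-L$. It gives a function $\bar x_T$ of $\hat\sigma$ for which both required errors are at most $Kn^{-1/32}$. Choose $n$ large enough that this is at most $\eta$ and that $\zeta\le\eta^2$. ∎

## IV From cell types to $O(C)$ bits

Proposition 1 already removes the dependence on $N$. We now obtain the optimal dependence on $C$. Put $g_1=(1+g)/2$. In this section $K$ may also depend on $B$.

### IV.I A skeleton for rate networks

Fix the vectors $b_0,\dots,b_{T'-1}$, and let $\zeta\le g_1-g$. Round each $b_t(i)$ to the nearest multiple of $\zeta$. Round the $w_{ia}$ and $v_{ia}$ independently and without bias to adjacent multiples of $\zeta/\sqrt C$.

Let $\varepsilon_i(x,u)$ be the resulting error in the synaptic input to neuron $i$. For sign vectors $s,x,u$, Hoeffding's inequality gives

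$$\Pr\Big(\sum_is_i\,\varepsilon_i(x,u)>\tfrac32\zeta N\Big)\le e^{-9N/4}.$$

For $N\ge C$ there are at most $8^N<e^{9N/4}$ such triples, so some rounding avoids all of these events. By convexity it has $\|\varepsilon(x,u)\|_1\le\frac32\zeta$ on the whole cube. The rounded network therefore satisfies (S1).

Its weights have size at most $2B/\sqrt C$, and its gain is at most $g+\zeta\le g_1$. The bounds on $\phi'$ and $\phi''$ give (S2) with $\Lambda=B/2$. Let $m(i)$ list the rounded parameters of neuron $i$. Then $m$ has at most $(2B/\zeta+3)^{2C+T'}$ values.

### IV.II Large correlations across synapses are rare

**Lemma 5.** *Let $\xi_1,\dots,\xi_N$ lie in the unit ball of a Euclidean space, with $\langle(f\cdot\xi_j)^2\rangle_j\le1/C$ for all $|f|\le1$. For $s\ge1$ put*

$$\rho_i(s)=\sup_{|f|\le1}\frac1{\sqrt C}\sum_a|f\cdot\xi_{\pi_ai}|\ \mathbf 1\{|f\cdot\xi_{\pi_ai}|\ge s/\sqrt C\}.$$

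*Under (W3), $\langle\rho_i(s)\rangle_i\le Ks^{-1/2}$.*

*Proof.* Fix vectors $f_i$ in the unit ball. For $1\le s\le\sqrt C$, put $\theta=s/\sqrt C$, and call a slot *heavy* if $|f_i\cdot\xi_{\pi_ai}|\ge\theta$.

Extend all the $f_i$ and $\xi_j$ to unit vectors by adding new, mutually orthogonal components. As in [Charikar, 2002], record their signs against $k=\lceil112\,\theta^{-2}\log(2s)\rceil$ independent Gaussian directions. The normalized inner product of the sign vectors of $f_i$ and $\xi_j$ has mean $\frac2\pi\arcsin(f_i\cdot\xi_j)$. *Flag* the pair $(i,j)$ if this inner product has magnitude at least $0.44\,\theta$.

By Hoeffding's inequality, a pair with $|f_i\cdot\xi_j|\ge\theta$ is flagged with probability at least $1/2$. A pair with $|f_i\cdot\xi_j|\le\theta/4$ is flagged with probability at most $1/(2s^2)$. At most a fraction $16/s^2$ of all pairs have $|f_i\cdot\xi_j|>\theta/4$. Taking expectations in (W3),

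$$\tfrac12\,\#\{\text{heavy slots}\}\le17e^2BCN/s^2+3kN\le KNCs^{-3/2}.$$

Now sum over the dyadic ranges starting at $s,2s,4s,\dots$. The average of the expression defining $\rho_i(s)$, evaluated at $f_i$, is at most $K\sum_{l\ge0}(2^ls)^{-1/2}$. Take the supremum over the $f_i$. ∎

### IV.III Diffuse differences between cell-type patterns contract

**Lemma 6.** *Assume (W3). Let $\sigma$ refine $m$, with $J(\sigma)\le A_0C$, and let $\eta>0$. There is $A_1=A_1(A_0,B,\eta)$ with the following property. Let $\xi\in[-1,1]^N$ be a random vector that is always constant on the classes of $\sigma$, and suppose $\mathbb E\,\xi\xi^{\top}\preceq(N/r)\,\mathrm{Id}$ with $r=A_1C$. Then*

$$\Big\langle\mathbb E\min\Big(1,\big(\textstyle\sum_a\tilde w_{ia}\xi_{\pi_ai}\big)^2\Big)\Big\rangle_i\le g_1^2\,\mathbb E\|\xi\|^2+\eta^2.$$

*Proof.* Regard each coordinate $\xi_j$ as a vector, with inner product $\xi_j\cdot\xi_{j'}=\mathbb E\,\xi_j\xi_{j'}$. This vector depends only on $\sigma(j)$. The covariance bound says that $\langle(f\cdot\xi_j)^2\rangle_j\le1/r$ for $|f|\le1$. In particular Lemma 5 applies once $A_1\ge1$.

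Expand $|\sum_a\tilde w_{ia}\xi_{\pi_ai}|^2$ into diagonal terms and a sum $X_i$ of cross terms. The diagonal terms average to at most $g_1^2\,\mathbb E\|\xi\|^2$. Since $\min(1,|X|)\le|X|^{1/2}$, it remains to show $\langle|X_i|^{1/2}\rangle_i\le\eta^2$.

For $D\subseteq\{1,\dots,C\}$, put $f_i^D=\sum_{a\notin D}\tilde w_{ia}\xi_{\pi_ai}$. Let $\hat f_i^D$ be its normalization, or zero if it vanishes. Averaging over a uniformly random $D$,

$$X_i=4\,\mathbb E_D\sum_{a\in D}\tilde w_{ia}\,f_i^D\cdot\xi_{\pi_ai},\qquad|f_i^D|\le2B(1+\rho_i(1)).$$

Fix $s\ge1$. Let $n_i^D$ count the $a\in D$ with $|\hat f_i^D\cdot\xi_{\pi_ai}|>1/(s\sqrt C)$. Splitting the terms at $1/(s\sqrt C)$ and at $s/\sqrt C$ gives

$$|X_i|\le16B^2\,(1+\rho_i(1))\Big(\frac1s+\frac sC\,\mathbb E_Dn_i^D+\rho_i(s)\Big).\tag{9}$$

The vector $\hat f_i^D$ is a function of $m$ and $\sigma_{D^c}=(\sigma_a)_{a\notin D}$. If $\sigma_a$ were independent of these labels, the event counted in $n_i^D$ would have probability at most $s^2C/r$.

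We use the standard inequality $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. The chain rule gives $\sum_{a\in D}I(\sigma_a;m,\sigma_{D^c})\le J(\sigma)$. So for $A_1>s^2$,

$$\frac{\langle n_i^D\rangle_i}{C}\le\frac{A_0+1}{\log(A_1/s^2)}.$$

By (9), Lemma 5 and the Cauchy–Schwarz inequality,

$$\big\langle|X_i|^{1/2}\big\rangle_i^{\,2}\le K\Big(s^{-1/2}+\frac{s(A_0+1)}{\log(A_1/s^2)}\Big).$$

Choose $s$ large, and then $A_1$ large. ∎

### IV.IV Proof of Theorem 1

Choose $L'$ with $2g_1^{L'}\le\epsilon/4$. Choose $\eta\le g_1-g$ with $(8+3B)\eta/(1-g_1)\le\epsilon/4$. Take $T$ and $\zeta$ from Proposition 1, and put $T_0=T'=T+L'$. None of these numbers depends on $C$.

*Frozen noise.* Fix $b_0,\dots,b_{T_0-1}$. By Sec. IV.I and Proposition 1, $J(\hat\sigma)\le A_0C$ with $A_0=A_0(g,B,\epsilon)$. Take $r=A_1C$ from Lemma 6.

Suppose that $P$ trajectories have final states at pairwise distance at least $\epsilon$. Pick one of them, $\omega$, uniformly at random. For $T\le t<T_0$, observe

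$$\sqrt{r/N}\,\bar x_t+G_t\qquad\text{and}\qquad u_t/\eta+G'_t,$$

where $G_t$ and $G_t'$ are independent standard Gaussian vectors. Call these observations $Y$. A Gaussian channel conveys at most half the expected signal energy, so

$$I(\omega;Y)\le L'\big(2r+C/(2\eta^2)\big).\tag{10}$$

Draw $\omega'$ independently from the conditional law of $\omega$ given $Y$, and mark its trajectory with primes. The conditional mean has a smaller error covariance than the rescaled observation. Hence

$$\mathbb E(\bar x_t-\bar x_t')(\bar x_t-\bar x_t')^\top\preceq\frac{2N}{r}\,\mathrm{Id},\qquad\mathbb E(u_t-u_t')(u_t-u_t')^\top\preceq2\eta^2\,\mathrm{Id}.$$

Lemma 6 therefore applies to $\xi=(\bar x_t-\bar x'_t)/4$. At each neuron,

$$\big|\tilde F_t(\bar x_t,u_t)(i)-\tilde F_t(\bar x'_t,u'_t)(i)\big|\le4\min\Big(1,\Big|\sum_a\tilde w_{ia}\xi_{\pi_ai}\Big|\Big)+|\tilde v_i\cdot(u_t-u_t')|.$$

Put $d_t=(\mathbb E\|x_t-x_t'\|^2)^{1/2}$. Using both error bounds of Proposition 1,

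$$d_{t+1}\le2\eta+g_1(d_t+2\eta)+4\eta+3B\eta\le g_1d_t+(8+3B)\eta.$$

Thus $d_{T_0}\le\epsilon/2$, and so $\Pr(\omega\ne\omega')\le1/4$. Fano's inequality gives $\frac34\log P\le I(\omega;Y)+\log2$. By (10), $\log P\le A_2C$ with $A_2=A_2(g,B,\epsilon)$. So for every noise sequence, the possible final states are covered by $e^{A_2C}$ balls of radius $\epsilon$.

*Trial averages.* We use Maurey's sampling argument [Pisier, 1981] twice. Suppose that $P$ mean patterns $\mathbb Ex_{T_0}$ are more than $6\epsilon$ apart. Draw $k=\lceil\epsilon^{-2}\rceil$ independent noise sequences. By Chebyshev's inequality, each mean pattern is within $2\epsilon$ of its $k$-trial average with probability at least $3/4$. So one draw works for at least half of the patterns.

For that draw, all $k$-trial averages are covered by $e^{kA_2C}$ balls of radius $\epsilon$. Hence $P\le2e^{kA_2C}$. A maximal such family is a $6\epsilon$-net for the mean patterns.

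Every point of the convex hull is then within $7\epsilon$ of an average of $k$ net points. There are at most $(2e^{kA_2C})^k$ such averages. Rescaling $\epsilon$ proves the theorem. ∎

## V General neurons and neural measurement

### V.I Proof of Theorem 2

*Dendritic neurons.* Put $g_1=(1+g)/2$. Round each $w_{ia}$ up to a positive multiple $\tilde w_{ia}$ of $(g_1-g)/\sqrt C$. The resulting gain is at most $g_1$.

The functions $f_i$ are uniformly bounded and uniformly Lipschitz. So for any $\zeta$ we can group the neurons into boundedly many classes, within which the $\tilde w_{ia}$ agree and the $f_i$ differ by at most $\zeta$ on $[-1,1]^{2C}$. Let $m$ name the class, and use one representative function for each class. This gives (S1).

The Efron–Stein inequality gives the variance bound in (S2). Replacing the $Y_a$ by their means one at a time bounds the bias by $\frac B2\sum_a\operatorname{Var}Y_a$. So (S2) holds with $\Lambda=BC/(2(g_1-g)^2)$, which does not depend on $\zeta$.

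Proposition 1, with $T'=T+1$, places every $x_T$ within $\eta$ of the subspace of patterns constant on the classes of $\hat\sigma$. Distance to a subspace is convex, so the same holds throughout $\mathcal R_T$.

*Stochastic binary neurons.* Extend each neuron's mean output from $\{\pm1\}^C$ to a multilinear function of its parents. Compose each parent coordinate with a smooth 1-Lipschitz map that is the identity on $[-1,1]$, has range in $[-1-\kappa,1+\kappa]$, and has bounded second derivative.

The resulting $f_i$ satisfies $|f_i|\le(1+\kappa)^C$ and $|\partial_af_i|\le(1+\kappa)^C|w_{ia}|$. For small $\kappa=\kappa(g,C)$ it defines a dendritic circuit with gain below one, whose derivative bounds depend only on $g,B,C$.

Start both circuits from the same deterministic state. In the ancestral tree of a tree-like neuron, the parents of each vertex are independent. By induction, that neuron's mean at time $T$ equals its rate in the dendritic circuit. By (W2), the two patterns differ by at most $2\sqrt\zeta\le2\eta$. Take $\eta=\epsilon/3$. ∎

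### V.II Proof of Theorem 3

By Theorem 1 there is an $\epsilon/8$-net $\mathcal N\subset\mathcal R_{T_0}$ with $\log|\mathcal N|=O(C)$. Let $c(x)$ be a nearest net point to $x$. For fixed $h\in[-2,2]^N$, Hoeffding's inequality gives

$$\Pr\Big(\big|\|h\|_S^2-\|h\|^2\big|>(\epsilon/8)^2\Big)\le2e^{-M(\epsilon/8)^4/8}.\tag{11}$$

Outside this event, $\big|\|h\|_S-\|h\|\big|\le\epsilon/8$. Under (3) with $A$ large, this holds for all differences of net points with probability at least $1-\delta/2$.

Let $G=\{x:\|x-c(x)\|_S\le\epsilon/4\}$. By (11), each $x$ lies outside $G$ with probability at most $\delta^2/2$. By Markov's inequality, $\nu(G)\ge1-\delta$ with probability at least $1-\delta/2$.

For $x,x'\in G$, pass through $c(x)$ and $c(x')$. The error in their distance is at most $2(\epsilon/4)+2(\epsilon/8)+\epsilon/8<\epsilon$. This proves (a).

The decoder returns the net point $\hat c$ that minimizes $\|x-\hat c\|_S$. For $x\in G$ we have $\|\hat c-c(x)\|_S\le\epsilon/2$, and hence $\|\hat c-x\|\le3\epsilon/4$. This proves (b). These arguments use only the covering number, so they also apply to the models of Theorem 2.

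For a single trial, put $x=x_{T_0}$ and $\mu=\mathbb Ex$. Each coordinate of $x$ is independent of all but boundedly many others. Chebyshev's inequality then gives, with probability $1-o(1)$,

$$\|x-c\|^2=\|x-\mu\|^2+\|\mu-c\|^2+o(1)\qquad\text{for all }c\in\mathcal N.$$

Apply (11) to the vectors $x-c$. With probability at least $1-\delta-o(1)$, the minimizer satisfies $\|\mu-\hat c\|^2\le3(\epsilon/8)^2+o(1)$. ∎

## VI Circuits that attain the bounds

### VI.I Proof of Theorem 4(a)

Put $a=\min(g,1.1)^2$ and $v_*=(a-\sqrt a)/13$. Start the neurons independently at $\pm(v_*a^{-T})^{1/2}$, with fair signs. At tree-like neurons, the rate at time $t$ has a symmetric law that does not depend on the signs of the weights. Let $v_t$ and $m_t$ be its second and fourth moments.

Suppose that $m_t\le20v_t^2$ and $v_t\le v_*$. The synaptic input $h$ then satisfies

$$\mathbb Eh^2=av_t,\qquad\mathbb Eh^4\le a^2(3v_t^2+m_t/2)\le19.1\,v_t^2.$$

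Since $h^2-\frac23h^4\le\tanh^2h\le h^2$, we obtain

$$\sqrt a\,v_t\le v_{t+1}\le av_t,\qquad m_{t+1}\le20v_{t+1}^2.$$

So $v_t$ first exceeds $v_*$ at a finite time $t>T$ that does not depend on $N$.

Take two independent initial states. By (W2), $\mathbb E\|x_t-x_t'\|^2\ge\frac32v_*$. Each initial coordinate affects at most $C^t$ final coordinates. The bounded differences inequality therefore gives $\Pr(\|x_t-x'_t\|^2<v_*)\le e^{-3cN}$ for some $c>0$. Among $\lceil e^{cN}\rceil$ independent initial states, with positive probability all final states are $\epsilon_0=\sqrt{v_*}$ apart. They all belong to $\mathcal R_T$. ∎

### VI.II Proof of Theorem 4(b)

*A well-spread frame.* We use a random construction in the spirit of [Kashin, 1977]. Fix $c_0>0$ with $2(2c_0)^{1/8}\le e^{-1}$. Let $k=\lfloor c_1g^2C\rfloor$, where $c_1\le c_0^2/64$ is a small absolute constant. Let $\Phi$ be a $C\times k$ standard Gaussian matrix with rows $\Phi_l$. For large $C$, with positive probability:

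1. the operator norm of $\Phi$ is at most $3\sqrt C$, and every row has length at most $2\sqrt k$;
2. for every unit vector $z$, fewer than $C/4$ rows have $|\Phi_l\cdot z|<c_0$.

The first property is standard. For the second, fix $z$. The probability that $C/8$ rows have $|\Phi_l\cdot z|<2c_0$ is at most $2^C(2c_0)^{C/8}\le e^{-C}$. Take a union bound over a $c_0/9$-net of the sphere, which has at most $(1+18/c_0)^k\le e^{C/2}$ points. By the first property, moving from $z$ to its net point changes at most $C/9$ coordinates of $\Phi z$ by more than $c_0$.

*Assigning rows to neurons.* By (4), with high probability every neuron has at least $C-1$ distinct parents. Give each neuron an independent uniform index $l(i)\in\{1,\dots,C\}$. The expected number of distinct indices among a neuron's parents is at least $0.6\,C$ for large $C$. By bounded differences, it falls below $C/2$ with probability at most $e^{-C/50}$.

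Each of these events shares variables with at most $C^2$ others, and $e(C^2+1)e^{-C/50}\le1$ for large $C$. The local lemma [Erdős and Lovász, 1975] gives an assignment in which every neuron sees at least $C/2$ distinct indices. Thus, for every $i$ and $z$,

$$\text{at least }C/4\text{ slots }a\text{ have }|\Phi_{l(\pi_ai)}\cdot z|\ge c_0|z|.\tag{12}$$

*Choosing weights.* Consider the convex set $\{\sum_aw_a\Phi_{l(\pi_ai)}:|w_a|\le g/\sqrt C\}$. By (12), its support function is at least $gc_0\sqrt C\,|z|/4\ge2\sqrt k\,|z|$. It therefore contains $\Phi_{l(i)}$. Use the corresponding coefficients as the weights $w_{ia}$. They satisfy (2).

Choose an admissible $\phi$ that is the identity on $[-\frac12,\frac12]$. Then $x^z(i)=\Phi_{l(i)}\cdot z$ is a fixed point whenever $\Phi z\in[-\frac12,\frac12]^C$.

*Counting fixed points.* Every central $k$-dimensional section of $[-\frac12,\frac12]^C$ has volume at least one [Vaaler, 1979]. A $k$-dimensional ball of radius $\sqrt k/10$ has volume at most $(\sqrt{2\pi e}/10)^k\le2^{-k}$. Since $\Phi$ is injective, there are $2^k$ allowed vectors $\Phi z$ at pairwise distance at least $\sqrt k/10$. For any two of them, $|z-z'|\ge\sqrt{k/C}/30$.

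Every neuron is the parent of exactly $C$ slots, so (12) gives

$$\|x^z-x^{z'}\|\ge\tfrac12c_0|z-z'|\ge cg$$

for an absolute constant $0<c\le c_1$. ∎

## References

[Austin, 2025] Austin, T. Annealed almost periodic entropy. arXiv:2507.08909.

[Backhausz and Szegedy, 2018] Backhausz, Á. and Szegedy, B. On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 53.

[Baraniuk and Wakin, 2009] Baraniuk, R. and Wakin, M. Random projections of smooth manifolds. *Foundations of Computational Mathematics*, 9.

[Bowen, 2010] Bowen, L. The ergodic theory of free group actions: entropy and the f-invariant. *Groups, Geometry, and Dynamics*, 4.

[Charikar, 2002] Charikar, M. Similarity estimation techniques from rounding algorithms. *Proceedings of STOC*.

[Clark, 2026] Clark, D. Lyapunov spectrum of random neural networks. arXiv:2610.12426.

[Eftekhari and Wakin, 2015] Eftekhari, A. and Wakin, M. New analysis of manifold embeddings and signal recovery from compressive measurements. *Applied and Computational Harmonic Analysis*, 39.

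[El Alaoui and Montanari, 2022] El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68.

[Eldan, 2020] Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176.

[Engelken et al., 2023] Engelken, R., Wolf, F. and Abbott, L. Lyapunov spectra of chaotic recurrent neural networks. *Physical Review Research*, 5.

[Erdős and Lovász, 1975] Erdős, P. and Lovász, L. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.

[Gao et al., 2017] Gao, P., Trautmann, E., Yu, B., Santhanam, G., Ryu, S., Shenoy, K. and Ganguli, S. A theory of multineuronal dimensionality, dynamics and measurement. bioRxiv 214262.

[Gardner, 1988] Gardner, E. The space of interactions in neural network models. *Journal of Physics A*, 21.

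[Jabin et al., 2025] Jabin, P.-E., Poyato, D. and Soler, J. Mean-field limit of non-exchangeable systems. *Communications on Pure and Applied Mathematics*, 78.

[Kadmon and Sompolinsky, 2015] Kadmon, J. and Sompolinsky, H. Transition to chaos in random neuronal networks. *Physical Review X*, 5.

[Kashin, 1977] Kashin, B. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR*, 41.

[Lahiri et al., 2016] Lahiri, S., Gao, P. and Ganguli, S. Random projections of random manifolds. arXiv:1607.04331.

[Mastrogiuseppe and Ostojic, 2018] Mastrogiuseppe, F. and Ostojic, S. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron*, 99.

[Metz, 2024] Metz, F. Dynamical mean-field theory of complex systems on sparse directed networks. arXiv:2406.06346.

[Pisier, 1981] Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

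[Sompolinsky et al., 1988] Sompolinsky, H., Crisanti, A. and Sommers, H.-J. Chaos in random neural networks. *Physical Review Letters*, 61.

[Sussillo and Abbott, 2012] Sussillo, D. and Abbott, L. Transferring learning from external to internal weights in echo-state networks with sparse connectivity. *PLoS ONE*, 7.

[Szegedy, 2026] Szegedy, B. Holographic functions and neural networks. arXiv:2605.22666.

[Tao, 2006] Tao, T. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1.

[Vaaler, 1979] Vaaler, J. A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 83.

[van Vreeswijk and Sompolinsky, 1996] van Vreeswijk, C. and Sompolinsky, H. Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science*, 274.
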